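# Explorative learning of right inverse functions: the pseudoinverse by counting dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider an agent that learns to invert a redundant linear function by goal-directed exploration with noise. Rolf and Steil [1] showed that the Moore–Penrose pseudoinverse is the unique fixpoint of this process. We prove their theorem by a single dimension count, which gives existence and uniqueness together without expanding the gradient. A separate estimate shows convergence from any initial value if the learning rate is small enough.

## 1 Introduction

An agent that wants to produce a given outcome, such as a hand position, must find an action that causes it, such as a set of joint angles. In a redundant domain there are many such actions. Goal-directed exploration [3] learns to choose one: the agent tries to reach its goals with its current inverse estimate, and fits the estimate to what actually happened. Without exploratory noise this can fail [4]. With noise, Rolf and Steil [1, Theorem 4] proved that in linear domains the only fixpoint is the pseudoinverse. Their study is extended in [2]. A related scheme for bijective functions is analyzed in [5].

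Since the data depend on the estimate, the fixpoint condition is a cubic matrix equation. The proof in [1] solves it in four stages. It derives a necessary fixpoint condition on the observed outcomes, shows that the second moments of actions and outcomes have full rank, and deduces that every fixpoint is a right inverse. It then substitutes this fact into the expanded cubic and cancels terms. This is the only earlier proof we know; we have seen only the abstract of [2].

This paper keeps one ingredient of that proof, the invertibility of the action matrix, and replaces the rest by a dimension count. The argument is in the spirit of Kruskal's criterion [6], by which Gauss–Markov and least-squares estimates coincide exactly when the covariance leaves the regression space invariant. We do not use that criterion or any result of [1]. We first recall the model and its gradient, both taken from [1], and then give the proof.

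## 2 Two spaces and the learning task

Actions $q\in\mathbb R^m$ cause outcomes $x\in\mathbb R^n$, where $n\le m$. We write $\mathbf 1$ for an identity matrix and $\operatorname{im}A$ for the column space of $A$.

**Definition 1 (Forward function and inverse estimate).** The forward function is $f(q)=Mq$, where $M\in\mathbb R^{n\times m}$ has rank $n$. An inverse estimate is a map $g(x)=Wx$ with $W\in\mathbb R^{m\times n}$.

The task is to find a right inverse, $MW=\mathbf 1$. For $n<m$ there are infinitely many. One of them is the pseudoinverse $M^\#=M^T(MM^T)^{-1}$. Since $MM^T$ is invertible,

$$W=M^\#\iff (WM-\mathbf 1)M^T=0. \tag{1}$$

**Definition 2 (Goal-directed exploration).** The agent draws a goal $x^*$ uniformly from $x_0^*,\dots,x_{K-1}^*\in\mathbb R^n$, performs the action $q=(W+\varepsilon)x^*$ and observes $Mq$. The entries of $\varepsilon\in\mathbb R^{m\times n}$ are i.i.d. with mean zero and variance $\sigma^2$, and are independent of $x^*$.

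We abbreviate

$$X^*=\frac1K\sum_{k=0}^{K-1} x_k^*x_k^{*T},\qquad \alpha=\sigma^2\operatorname{trace}(X^*).$$

As in [1] we assume $\alpha>0$, which means that $\sigma^2>0$ and some goal is non-zero. The goals need not span $\mathbb R^n$.

## 3 The gradient in linear domains

The noise satisfies $\mathbb E[\varepsilon]=0$ and $\mathbb E[\varepsilon_{ia}\varepsilon_{jb}]=\sigma^2\delta_{ij}\delta_{ab}$, so $\mathbb E[\varepsilon X^*\varepsilon^T]=\alpha\mathbf 1$. The *action matrix* is therefore

$$Q=\mathbb E[qq^T]=WX^*W^T+\alpha\mathbf 1. \tag{2}$$

It depends on $W$. It is always positive definite, and hence invertible, because $X^*$ is positive semi-definite.

On these data, a candidate inverse $V$ has the expected action error $\frac12\mathbb E\|VMq-q\|^2$, whose gradient in $V$ is $(VM-\mathbf 1)QM^T$. The agent takes one gradient step from its current estimate, with learning rate $\eta>0$, and then explores again. As in [1], we study this process with the data replaced by their expectation. Writing $Q_t$ for the action matrix of $W_t$, the *learning equation* is

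$$W_{t+1}=W_t-\eta\,(W_tM-\mathbf 1)\,Q_tM^T. \tag{3}$$

## 4 Fixpoint analysis

By (3),

$$W\text{ is a fixpoint}\iff (WM-\mathbf 1)\,QM^T=0. \tag{4}$$

Conditions (1) and (4) differ only by the factor $Q$. We show that this factor makes no difference.

**Theorem 1 (Unique fixpoint; Rolf and Steil).** *For $\alpha>0$, a matrix $W\in\mathbb R^{m\times n}$ is a fixpoint of (3) if and only if $W=M^\#$.*

*Proof.* Let $U=\operatorname{im}M^T$ and $F=\{q: WMq=q\}$. By (4) and (1), the claim is

$$QU\subseteq F\iff U\subseteq F.$$

Both $U$ and $QU$ have dimension $n$, while $F$ lies in $\operatorname{im}W$, which has dimension at most $n$. So either inclusion forces $F=\operatorname{im}W$. By (2), the invertible matrix $Q$ maps $\operatorname{im}W$ into itself, hence onto itself. Thus $QF=F$, and applying $Q^{-1}$ or $Q$ turns either inclusion into the other. $\square$

The hypothesis cannot be dropped, since for $\alpha=0$ the matrix $W=0$ is also a fixpoint.

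### 4.1 Convergence of goal-directed exploration

Theorem 1 is the complete statement of [1, Theorem 4]. The abstract of [1] also speaks of convergence, which does not follow from uniqueness of the fixpoint alone. We therefore add a proof of convergence, on which Theorem 1 does not depend. Its first step, multiplying the gradient by $M$, comes from [1, Theorem 3]. Matrix norms are spectral norms.

**Theorem 2 (Convergence).** *Let $\alpha>0$ and let $W_0$ be arbitrary. Put $r=\|MW_0-\mathbf 1\|$ and $L=(1+r)^2\|X^*\|+\alpha\|M\|^2$. If $0<\eta\le 1/L$, then $W_t\to M^\#$ exponentially fast.*

*Proof.* Let $\lambda>0$ be the smallest eigenvalue of $MM^T$, and put $\rho=1-\eta\alpha\lambda\in(0,1)$ and $R_t=MW_t-\mathbf 1$. Multiplying (3) by $M$ gives

$$R_{t+1}=R_t\,(\mathbf 1-\eta MQ_tM^T).$$

If $\|R_t\|\le r$, then $\|MW_t\|\le1+r$. By (2), the symmetric matrix $MQ_tM^T$ then has its eigenvalues in $[\alpha\lambda,L]$, so $\|R_{t+1}\|\le\rho\|R_t\|$. By induction, $\|R_t\|\le r\rho^t$ for all $t$.

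Now put $\Delta_t=W_t-M^\#$. We have $(W_tM-\mathbf 1)M^T=\Delta_tMM^T$ and $(W_tM-\mathbf 1)W_t=W_tR_t$, so (2) and (3) give

$$\Delta_{t+1}=\Delta_t(\mathbf 1-\eta\alpha MM^T)-\eta\,(\Delta_t+M^\#)\,R_tX^*(MW_t)^T.$$

Since $\eta\|R_tX^*(MW_t)^T\|\le\eta\, r(1+r)\|X^*\|\rho^t\le\rho^t$, we obtain

$$\|\Delta_{t+1}\|\le(\rho+\rho^t)\|\Delta_t\|+\|M^\#\|\rho^t.$$

Fix $\theta\in(\rho,1)$. For large $t$ we have $\rho+\rho^t\le\theta$, so $\theta^{-t}\|\Delta_t\|$ grows by at most $\theta^{-1}\|M^\#\|(\rho/\theta)^t$ in step $t$. These increments are summable, and hence $\|\Delta_t\|=O(\theta^t)$. $\square$

The bound on $\eta$ has to depend on $W_0$. For $m=n=1$ and $M=X^*=1$, equation (3) reads

$$W_{t+1}-1=(W_t-1)\bigl(1-\eta(W_t^2+\alpha)\bigr).$$

If $|W_0-1|\ge1+\sqrt{3/\eta}$, the distance to the fixpoint at least doubles in every step.

## 5 Discussion

The proof of Theorem 1 shows why exploration selects the pseudoinverse. The space $F$ consists of the actions that the agent recovers exactly from their outcomes. At a fixpoint, it fills the whole space of actions that the agent produces without noise. Goal-directed exploration with isotropic noise yields an action matrix that preserves this space. The goals therefore drop out of the fixpoint condition, and only equation (1) remains. The right inverse property, which is an intermediate stage in [1], is here a consequence of the result.

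The same argument covers anisotropic noise, where $Q=WX^*W^T+\Sigma$ for a fixed positive definite $\Sigma$. In the proof, replace $U$ by $\operatorname{im}(\Sigma M^T)$ and $Q$ by $Q\Sigma^{-1}=\mathbf 1+WX^*W^T\Sigma^{-1}$, which is again invertible and preserves $\operatorname{im}W$. The unique fixpoint is then the weighted pseudoinverse $\Sigma M^T(M\Sigma M^T)^{-1}$. In linear domains, the shape of the noise thus determines how redundancy is resolved.
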